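# Sensitivity Bounds the Depth of Every Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis et al. (2021) measure the stability of a network by its sensitivity $\mathbb S$ to random weight perturbations, and design $N$-layer architectures with $\mathbb S=O(\log N)$. We prove that low sensitivity always forces low effective depth. At Gaussian initialization, the output of any network can be reproduced to relative squared error $\epsilon$ in $R=\lceil 3\mathbb S/\epsilon\rceil$ parallel rounds of matrix–vector products, each using as many products as $2R$ forward passes. The bound does not depend on the width, number of layers, wiring, nonlinearities or weight sharing. For wide networks, including Transformers, we find the exact optimal error after $r$ rounds and approach it with explicit $r$-stage networks that reuse the original weights. The area $\mathbb D$ under this error curve satisfies $\mathbb D\le\mathbb S$, with equality for residual and concatenation architectures with linear modules. For nonlinear two-layer modules, every linear wiring has $\mathbb S=\Omega(\mathbb D^2)$, and this order is attained.

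## A. Related Work

**Sensitivity and Amplification** Liu et al. (2020) attribute unstable Transformer training to the amplification of parameter perturbations. They also observe that weakening the residual branches limits the trained model. Davis et al. (2021) formalize amplification as sensitivity. Under assumptions satisfied by linear modules, they find that it is linear in $N$ for feedforward and post-norm networks, and logarithmic for pre-norm networks, RescaleNet, AdMin and their Catformer. This leaves a basic question: can any architecture have low sensitivity and still carry out a long sequential computation with its weights?

**Effective Depth** Veit et al. (2016) expand a residual network into paths and find that the short ones dominate. Sun et al. (2025) study the ineffective late layers of pre-norm models. Everett (2026) describes a tradeoff between rank collapse and short paths, and Wang et al. (2026) benchmark designs intended to recover depth. These works examine particular families of architectures. Their diagnostics do not determine how many sequential steps the output requires.

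**Parallel Evaluation** Song et al. (2021) evaluate feedforward computations by Jacobi iteration. The closest link between stability and parallelism is due to Gonzalez et al. (2025), who analyze parallel Gauss–Newton evaluation of recurrences under bounds on Jacobian products that hold at every state. We assume only that one averaged derivative of the output is bounded. Celentano et al. (2020) and Montanari & Wu (2022) identify optimal first-order algorithms for statistical estimation, and Simchowitz et al. (2018) prove adaptive matrix–vector lower bounds for PCA. Theorem 3 is a result of this kind for deep networks.

**Sources of the Techniques** Lemma 2 is a Gaussian version of the main step in the revealment theorem of Schramm & Steif (2010). O'Donnell et al. (2005) relate queries to influences, and Aaronson & Ambainis (2014) use total influence as a potential for a query algorithm. Speculative execution is a standard device; see Anari et al. (2025) for its use in sampling. Our wide architectures are forward tensor programs (Yang, 2019), and Lemma 3 rests on the uniform Gaussianity of projections (Bickel et al., 2018). Section C.5 uses dual activations (Daniely et al., 2016) and was guided by their branching-process interpretation (Liang & Tran-Bach, 2022).

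**The Price of Depth** To our knowledge, no earlier inequality relates stability to depth across all architectures. We prove four results.

- Theorem 1 bounds the number of sequential rounds by the sensitivity, at every width and with the optimal leading constant.
- Theorem 2 gives a version for independent modules with arbitrary initialization.
- Theorem 3 shows that, at large width $n$, averaged Jacobi iteration is optimal among all algorithms making $o(n)$ products.
- Theorem 4 shows that depth built from nonlinear modules costs quadratic sensitivity.

## B. Depth Proofs

The input of the network is fixed throughout.

### B.1. Arbitrary Architectures

We rescale the independent centered Gaussian weights to unit variance, which does not change the sensitivity. Deterministic parameters are treated as constants.

**Definition 1 (Architecture).** Let $\theta$ be a standard Gaussian vector, and fix a family of linear maps of $\theta$, called *products*. Examples are $W_ju$, $W_j^Tu$, and the convolution of a filter with a given feature map. An *architecture of size $q$* is a measurable deterministic procedure that evaluates $q$ adaptively chosen products and returns a vector $f(\theta)$. We assume $0<\mathbb E|f|^2<\infty$. Its *sensitivity* is
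$$\mathbb S[f]=\frac{\mathbb E\|\nabla f\|_F^2}{\mathbb E|f|^2},$$
taken to be infinite if $f$ is not in the Gaussian Sobolev space $W^{1,2}$.

This is the gradient form of sensitivity (Davis et al., 2021, Proposition 5). The computation between products is unrestricted, so it may include attention, gates and normalization.

**Definition 2 (Simulation error).** An *$(r,m)$-simulator* evaluates at most $m$ products in each of $r$ rounds and then returns $\hat f$. The products in a round are chosen using private randomness and the answers from earlier rounds. Let
$$e(r,m)=\inf\frac{\mathbb E|f-\hat f|^2}{\mathbb E|f|^2},$$
where the infimum is over all such simulators.

Write $\|g\|^2=\mathbb E|g|^2$ and $\operatorname{Var}g=\|g-\mathbb Eg\|^2$. Let $f=\sum_\ell f_\ell$ be the decomposition by Hermite degree, so that $\mathbb E\|\nabla f\|_F^2=\sum_\ell\ell\|f_\ell\|^2$.

For a subspace $U$ of parameter space, let $P_U$ be its orthogonal projection, and let $\Pi_Ug=\mathbb E[g\mid P_{U^\perp}\theta]$. In a basis adapted to $U$, the operator $\Pi_U$ deletes the Hermite monomials that involve coordinates of $U$. It is therefore an orthogonal projection that preserves each degree, and $\Pi_{U'}\Pi_U=\Pi_{U'}$ when $U\subseteq U'$. When $U$ is random, $\|\Pi_Ug\|$ is computed with $U$ held fixed.

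**Lemma 1.** *Suppose products are chosen adaptively, possibly using private randomness. Let $T$ record that randomness and the answers, and let $V$ be the span of the rows of the chosen linear maps. Given $T$, the vector $P_V\theta$ is known and $P_{V^\perp}\theta$ is standard Gaussian on $V^\perp$.*

*Proof.* Split the products into scalar measurements and orthonormalize them in order, discarding redundant ones. Each new direction is determined by the past. By induction, its answer is conditionally one coordinate of a standard Gaussian vector, and the orthogonal coordinates are independent of it. □

From now on, $T$ and $V$ refer to one forward pass of the architecture.

**Lemma 2.** *If $g$ is a fixed function of pure Hermite degree $\ell\ge1$, then*
$$\|\mathbb E[g\mid T]\|^2\le\|g\|^2-\mathbb E\|\Pi_Vg\|^2.$$

*Proof.* Fix $T$, expand $g$ in a basis adapted to $V$, and freeze the coordinates in $V$. The monomials that avoid $V$ sum to $\Pi_Vg$. All other monomials now have degree below $\ell$. By Lemma 1 and Hermite orthogonality, $\operatorname{Var}(g\mid T)\ge\|\Pi_Vg\|^2$. Take expectations. □

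The next proposition shows that forward passes on unrelated weights find most of what matters at each degree.

**Proposition 1 (Guessing rule).** *Let $V_1,V_2,\dots$ be independent copies of $V$, independent of $\theta$. Put $U_k=V_1+\dots+V_k$ and $v=\operatorname{Var}f$. For all $k,\ell\ge1$,*
$$\mathbb E\|\Pi_{U_k}f_\ell\|^2\le v/k.$$

*Proof.* Assume $v>0$, and call the left side $a_k$, with $U_0=\{0\}$. Fix $U_k$ and let $g=\Pi_{U_k}f_\ell$. Since $T$ determines $f$,
$$\|g\|^2=\mathbb E\langle f-\mathbb Ef,\,g\rangle=\mathbb E\langle f-\mathbb Ef,\,\mathbb E[g\mid T]\rangle.$$
Also $\|\Pi_Vg\|\ge\|\Pi_{U_k+V}g\|=\|\Pi_{U_k+V}f_\ell\|$. Cauchy–Schwarz and Lemma 2 give
$$\|g\|^4\le v\left(\|g\|^2-\mathbb E_V\|\Pi_{U_k+V}f_\ell\|^2\right).$$
Averaging over $U_k$ and applying Jensen's inequality,
$$a_ka_{k+1}\le a_k^2\le v(a_k-a_{k+1}).$$
Thus $1/a_k$ increases by at least $1/v$ at each step, unless the sequence reaches zero and stays there. □

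**Proposition 2 (One round).** *Let $U=U_k$, $L=\mathbb E\|\nabla f\|_F^2<\infty$ and $L'=\mathbb E\|\nabla f\,P_{U^\perp}\|_F^2$. Then*
$$v\le L-L'+\sqrt{2vL'/k}.$$

*Proof.* Put $\alpha_\ell=\mathbb E\|\Pi_Uf_\ell\|^2$. By orthogonality,
$$v=\mathbb E\|f-\Pi_Uf\|^2+\sum_{\ell\ge1}\alpha_\ell.$$
The Gaussian Poincaré inequality along $U$ bounds the first term by $\mathbb E\|\nabla f\,P_U\|_F^2=L-L'$.

For the second term, $\nabla\Pi_Uf=\Pi_U(\nabla f\,P_{U^\perp})$, so $\sum_\ell\ell\alpha_\ell\le L'$. Proposition 1 now gives
$$\Big(\sum_{\ell\ge1}\alpha_\ell\Big)^2\le2\sum_{\ell\ge1}\alpha_\ell\sum_{j=1}^{\ell}\alpha_j\le\frac{2v}k\sum_{\ell\ge1}\ell\alpha_\ell\le\frac{2vL'}k.\qquad\square$$

**Theorem 1.** *For every architecture of size $q$ and all integers $R,k\ge1$,*
$$\sum_{r=0}^{R-1}e(r,kq)\le\left(1+\sqrt{\frac{2R}k}+\frac{2R}k\right)\mathbb S[f].\tag{1}$$
*In particular, $e(R,2Rq)\le3\,\mathbb S[f]/R$.*

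*Proof.* Assume $\mathbb S[f]<\infty$. In each round, the simulator does the following.

1. Draw $k$ independent parameter vectors from the conditional law of $\theta$ given the history.
2. Run the forward pass on each. This requires no access to $\theta$.
3. Evaluate all $kq$ products that these passes used on the true $\theta$, in parallel.

After $r$ rounds, with history $H_r$, its estimate is $\mathbb E[f\mid H_r]$. Let $U^{(r)}$ be the span of the rows measured so far, and set
$$v_r=\mathbb E\operatorname{Var}(f\mid H_r),\qquad L_r=\mathbb E\|\nabla f\,P_{(U^{(r)})^\perp}\|_F^2.$$

By Lemma 1, conditioning on $H_r$ restricts $f$ to a function of a standard Gaussian vector on $(U^{(r)})^\perp$. This restriction is again an architecture, whose products are the original maps restricted to that subspace. The directions added in round $r+1$ form exactly the space $U_k$ of Proposition 1 for this architecture. They are conditionally independent of $\theta$, so Fubini's theorem shows inductively that the restrictions are almost surely Sobolev.

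Apply Proposition 2 conditionally and average, using Cauchy–Schwarz and $L_{r+1}\le L_0$:
$$v_r\le L_r-L_{r+1}+\sqrt{2v_rL_0/k}.$$
The sum $Y=\sum_{r<R}v_r$ therefore satisfies $Y\le L_0+b\sqrt{YL_0}$, where $b=\sqrt{2R/k}$. Solving this inequality,
$$Y\le\left(1+\tfrac{b^2}2+b\sqrt{1+\tfrac{b^2}4}\right)L_0\le(1+b+b^2)L_0.$$
Division by $\mathbb E|f|^2$ gives (1). For the last claim, take $k=2R$ and use that $e(r,m)$ is nonincreasing in $r$. □

Section C.1 shows that both the leading constant $1$ and the rate $\mathbb S/R$ are optimal.

### B.2. Arbitrary Initializations

If modules do not share parameters, neither Gaussianity nor differentiability is needed. Consider
$$x_j=h_j(y_1,\dots,y_{j-1}),\qquad y_j=F_j(x_j,\theta_j),\qquad f=h_{N+1}(y_1,\dots,y_N),$$
where the maps are measurable, $\theta_1,\dots,\theta_N$ are independent random vectors, and $0<\mathbb E|f|^2<\infty$. Define $e_{\rm mod}$ as in Definition 2, with module calls $F_j(x,\theta_j)$ in place of products. The effect of reinitializing one module at a time is measured by
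$$\mathbb I[f]=\frac{\sum_j\mathbb E\operatorname{Var}(f\mid\theta_{-j})}{\mathbb E|f|^2}.$$
For independent centered scalar weights, tensorizing the Poincaré inequality bounds $\mathbb I$ by the sensitivity. This gives $\mathbb I\le\mathbb S$ for Gaussian weights and $\mathbb I\le(12/\pi^2)\,\mathbb S$ for uniform weights.

**Theorem 2.** *For every $k>N$,*
$$\sum_{r\ge0}e_{\rm mod}(r,kN)\le\frac{\mathbb I[f]}{1-N/k}.$$

*Proof.* Use the same simulator, now calling each true module on the inputs that it received in the $k$ sampled passes. Each answer involves only one $\theta_j$, so the modules remain independent given the history. We show that a round lowers the numerator of $\mathbb I$, computed under the conditional law, by at least $(1-N/k)v$ in expectation, where $v$ is the current variance. Summing over rounds then proves the theorem.

Work conditionally on the history. Let $\omega=(\theta^1,\dots,\theta^k)$ be the samples and $Z_j$ the answers from module $j$. Put
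$$M_j=\mathbb E[f\mid\theta_{\ge j}],\qquad\widehat M_j=\mathbb E[f\mid\theta_{>j},Z_j,\omega]=\mathbb E[M_j\mid\theta_{>j},Z_j,\omega].$$
The expected decrease in the $j$-th term is
$$\big\|\mathbb E[f\mid\theta_{-j},Z_j,\omega]-\mathbb E[f\mid\theta_{-j}]\big\|^2\ge\|\widehat M_j-M_{j+1}\|^2=\|M_j-M_{j+1}\|^2-\|M_j-\widehat M_j\|^2,$$
where the inequality comes from averaging over $\theta_{<j}$.

The average $\frac1k\sum_af(\theta^a_{<j},\theta_{\ge j})$ can be computed from $(\theta_{>j},Z_j,\omega)$. Given $\theta_{\ge j}$, its terms are independent with mean $M_j$, so it estimates $M_j$ with mean squared error at most $v/k$. Hence $\|M_j-\widehat M_j\|^2\le v/k$. Finally, $\sum_j\|M_j-M_{j+1}\|^2=v$. □

### B.3. Wide Architectures

The simulators above may compute for a long time between rounds. At large width, they can be replaced by explicit shallow networks.

For $u,u'\in\mathbb R^n$, write $\langle u,u'\rangle_n=u^Tu'/n$ and $|u|_n^2=\langle u,u\rangle_n$. The *row law* of a matrix is the empirical distribution of its rows. Laws are compared in the quadratic Wasserstein distance $\mathcal W_2$.

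**Definition 3 (Wide architecture).** The input $X$ has $n$ rows and a fixed number of columns, and its row law converges to $\nu$. The weights are a fixed number of independent $n\times n$ matrices $W_j$ with i.i.d. $\mathcal N(0,1/n)$ entries. Products are the maps $W_ju$. The forward pass is
$$u_t=\phi_t(X,g_1,\dots,g_{t-1};\mu_{t-1}),\qquad g_t=W_{j(t)}u_t\quad(t\le q),\qquad f=u_{q+1}.$$
Here $\mu_{t-1}$ is the row law of $(X,g_1,\dots,g_{t-1})$, and $\phi_t$ is applied row by row. The size $q$, the indices $j(t)$ and the maps $\phi_t$ do not depend on $n$. Each $\phi_t(z;\mu)$ is jointly continuous and bounded in absolute value by a constant times $1+|z|+(\int|z'|^2d\mu(z'))^{1/2}$.

Section D.1 puts Transformers in this form. Outputs with several columns are handled by summing squared norms and errors over the columns.

An event holds *overwhelmingly* if it fails with probability at most $e^{-cn}$ for some $c>0$ and all large $n$. We write $Y\approx Y'$ if, for each $\delta>0$, the two are overwhelmingly within distance $\delta$. Two consequences of Definition 3 are used repeatedly.

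- **Boundedness** Each $|u_t|_n$ is at most a polynomial in $\max_j\|W_j\|_{\rm op}$. It is therefore overwhelmingly bounded and has bounded moments.
- **Continuity** An inner product of vectors produced by the maps $\phi_t$ is a $\mathcal W_2$-continuous function of the joint row law of their arguments. Indeed, along a convergent sequence of laws, the integrands converge locally uniformly and have uniformly quadratic growth.

**Lemma 3.** *Suppose an adaptive procedure evaluates $o(n)$ products. Select a fixed number $D$ of them, $W_{j_s}u_s$, whose inputs are overwhelmingly bounded in $|\cdot|_n$. Put $\Gamma_{st}=\mathbf 1_{j_s=j_t}\langle u_s,u_t\rangle_n$. Then the row law of $(X,W_{j_1}u_1,\dots,W_{j_D}u_D)$ is $\approx\nu\otimes\mathcal N(0,\Gamma)$.*

*Proof.* For each matrix, orthonormalize its inputs in order with respect to $\langle\cdot,\cdot\rangle_n$. By Lemma 1, the answer to each new direction is a standard Gaussian vector independent of the past. After padding with independent columns, these answers form an $n\times M$ standard Gaussian matrix $Z$, with $M=o(n)$ deterministic. The selected answers equal $ZA$, where $A$ is a random $M\times D$ matrix with $A^TA=\Gamma$.

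Let $\Delta(Z,A)$ be the distance from the row law of $(X,ZA)$ to $\nu\otimes\mathcal N(0,A^TA)$. It suffices to show that $\sup_{\|A\|_F\le b}\Delta(Z,A)\approx0$ for each fixed $b$.

For deterministic $A$, the matrix $ZA$ has the law of $Z_0(A^TA)^{1/2}$, with $Z_0$ an $n\times D$ standard Gaussian matrix. By the law of large numbers, including for second moments, the row law of $(X,Z_0)$ converges to $\nu\otimes\mathcal N(0,I)$ in expected $\mathcal W_2$ distance. Thus $\mathbb E\Delta(Z,A)\to0$ uniformly in $A$. Moreover, $\Delta$ is $(b/\sqrt n)$-Lipschitz in $Z$. Gaussian concentration gives $\Pr(\Delta(Z,A)>\delta)\le e^{-cn}$ for large $n$, uniformly in $A$.

Overwhelmingly $\|Z\|_{\rm op}\le3\sqrt n$, and then $\Delta$ is $4$-Lipschitz in $A$. A $\delta$-net of the ball $\|A\|_F\le b$ has $e^{O(M)}=e^{o(n)}$ points. A union bound finishes the proof. □

By Lemma 3, continuity and induction on $t$, the row law of $(X,g)$ is $\approx\nu\otimes\mathcal N(0,\Sigma)$, where
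$$\Sigma_{st}=\mathbf 1_{j(s)=j(t)}\,\mathbb E[\psi_s(\xi,G)\psi_t(\xi,G)],\qquad(\xi,G)\sim\nu\otimes\mathcal N(0,\Sigma).$$
Here $\psi_t$ is $\phi_t$ with $\mu_{t-1}$ frozen at its limit. It uses only $G_1,\dots,G_{t-1}$, so the formula is recursive. We assume $\mathbb E\psi_{q+1}^2>0$.

For $0\preceq C\preceq\Sigma$, take independent $\xi\sim\nu$, $G_\circ\sim\mathcal N(0,C)$ and $B,B'\sim\mathcal N(0,\Sigma-C)$. Define
$$K(C)_{st}=\mathbb E[\psi_s(\xi,G_\circ+B)\,\psi_t(\xi,G_\circ+B')],\qquad s,t\le q+1.$$
This is the second-moment matrix of $\mathbb E[\psi\mid\xi,G_\circ]$, so $0\preceq K(C)\preceq K(\Sigma)$. The following $q\times q$ matrices therefore stay between $0$ and $\Sigma$:
$$C_0=0,\qquad(C_{r+1})_{st}=\mathbf 1_{j(s)=j(t)}K(C_r)_{st}.\tag{2}$$

**Definition 4 (Effective depth).** Put
$$\varepsilon_r=1-\frac{K(C_r)_{q+1,q+1}}{K(\Sigma)_{q+1,q+1}},\qquad\mathbb D=\sum_{r\ge0}\varepsilon_r.$$

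We will show that $\varepsilon_r$ is the optimal error after $r$ rounds. The *$r$-stage Jacobi network* starts from a matrix $g^0$ with i.i.d. $\mathcal N(0,\Sigma)$ rows, independent of the weights. It updates all $t$ simultaneously:
$$g^{s+1}_t=W_{j(t)}\psi_t(X,g^s),\qquad f^r=\psi_{q+1}(X,g^r).\tag{3}$$

**Proposition 3 (Jacobi networks).** *The average of $k$ independently started $r$-stage Jacobi networks has relative squared error tending to $(1+1/k)\,\varepsilon_r$.*

*Proof.* Consider the true $g$ together with the $k$ states at stage $s$. We claim that their joint row law with $X$ is $\approx\nu\otimes\mathcal N(0,\Lambda_s)$, where $\Lambda_s$ has diagonal blocks $\Sigma$ and all off-diagonal blocks $C_s$.

For $s=0$, generate the starting states from products with auxiliary Gaussian matrices and apply Lemma 3. If the claim holds at $s$, continuity shows that the vectors $u_t$ and $\psi_t(X,g^s)$ have Gram blocks $\approx K(\Sigma)$ within each of the $k+1$ copies and $\approx K(C_s)$ between copies. Lemma 3 and (2) give the claim at $s+1$.

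At stage $r$, the $k+1$ outputs have limiting squared norms $a=K(\Sigma)_{q+1,q+1}$ and pairwise inner products $c=K(C_r)_{q+1,q+1}$. The squared error tends to
$$a-2c+\frac{a+(k-1)c}k=\Big(1+\frac1k\Big)(a-c).$$
Bounded moments give convergence of expectations. □

**Proposition 4 (Lower bound).** *If $m_n=o(n)$, then $\liminf_ne(R,m_n)\ge\varepsilon_R$ for every fixed $R$.*

*Proof.* Take any sequence of $(R,m_n)$-simulators. Let $H_r$ consist of all private randomness and the answers from the first $r$ rounds. Let $P_j^r$ project onto the span of the vectors submitted to $W_j$ in those rounds. Note that $H_r$ determines $P_j^{r+1}$. Define
$$(Q_r)_{st}=\mathbf 1_{j(s)=j(t)}\langle P^r_{j(s)}u_s,\,P^r_{j(t)}u_t\rangle_n.$$
We prove by induction that
$$Q_r\preceq C_r+\delta I\quad\text{overwhelmingly, for each }\delta>0.\tag{4}$$
This is immediate for $r=0$. Assume it holds at $r$.

*Two conditional copies.* Let $\widetilde W$ be an independent copy of the weights, and put
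$$W_j'=W_jP_j^r+\widetilde W_j(I-P_j^r).$$
By Lemma 1, $W$ and $W'$ are i.i.d. given $H_r$. Use primes for the forward pass with $W'$. The simulator and the two passes together make $o(n)$ products with $(W,\widetilde W)$. By Lemma 3, the row law of $(X,g,g')$ is $\approx$ the product of $\nu$ with a centered Gaussian law whose diagonal covariance blocks are $\approx\Sigma$ and whose cross block is
$$Y_{st}=\mathbf 1_{j(s)=j(t)}\langle P^r_{j(s)}u_s,\,P^r_{j(t)}u_t'\rangle_n.$$
The matrix $\left(\begin{smallmatrix}Q_r&Y\\Y^T&Q_r'\end{smallmatrix}\right)$ is a Gram matrix, and $Q_r'$ also satisfies (4). By compactness, the distance from $Y$ to
$$\mathcal Y=\left\{Y_0:\begin{pmatrix}C_r&Y_0\\Y_0^T&C_r\end{pmatrix}\succeq0\right\}$$
is $\approx0$.

A Gaussian pair with marginal covariances $\Sigma$ and cross block in $\mathcal Y$ can be written as $(G_\circ+B,\,G_\circ'+B')$. Here $G_\circ,G_\circ'$ each have law $\mathcal N(0,C_r)$, while $B,B'\sim\mathcal N(0,\Sigma-C_r)$ are independent of them and of each other. Fix $\alpha\in\mathbb R^{q+1}$, and put $h=\sum_t\alpha_t\psi_t$ and $\bar h(\xi,z)=\mathbb E_Bh(\xi,z+B)$. Cauchy–Schwarz gives
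$$\mathbb E[h(\xi,G_\circ+B)h(\xi,G_\circ'+B')]=\mathbb E[\bar h(\xi,G_\circ)\bar h(\xi,G_\circ')]\le\mathbb E\bar h(\xi,G_\circ)^2=\gamma,$$
where $\gamma=\alpha^TK(C_r)\alpha\ge0$. Let $u=\sum_t\alpha_tu_t$ and $u'=\sum_t\alpha_tu_t'$. Continuity and compactness of $\mathcal Y$ yield
$$\langle u,u'\rangle_n\le\gamma+\delta\quad\text{overwhelmingly, for each }\delta>0.\tag{5}$$

*The next round.* Suppose $r<R$. Choose $b$ so that $|u|_n\le b$ overwhelmingly. For any $H_r$-measurable $w$ with $|w|_n=1$, consider the event
$$\mathcal B=\{|u|_n\le b,\ \langle u,w\rangle_n\ge\sqrt{\gamma+2\delta}\},$$
and its analogue $\mathcal B'$ for $u'$. Given $H_r$, $\mathcal B$ and $\mathcal B'$, the vectors $u,u'$ are i.i.d., and their mean has squared norm at least $\gamma+2\delta$. Their inner product thus has conditional mean at least $\gamma+2\delta$ and is at most $b^2$. It exceeds $\gamma+\delta$ with conditional probability at least $\delta/b^2$. Therefore
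$$\Pr(\mathcal B)^2\le\mathbb E[\Pr(\mathcal B\mid H_r)^2]\le\frac{b^2}\delta\Pr(\langle u,u'\rangle_n>\gamma+\delta).$$
By (5), this is exponentially small, uniformly in $w$.

The unit sphere in the range of $P_j^{r+1}$ has an $H_r$-measurable $\eta$-net with at most $(3/\eta)^{Rm_n}=e^{o(n)}$ points. A union bound shows that, overwhelmingly,
$$|P_j^{r+1}u|_n^2\le\frac{\gamma+2\delta}{(1-\eta)^2}.$$
If $\alpha$ is supported on $\{t\le q:j(t)=j\}$, the left side is $\alpha^TQ_{r+1}\alpha$, and $\gamma=\alpha^TC_{r+1}\alpha$. Both matrices are block diagonal and overwhelmingly bounded. Taking $\delta,\eta$ small and using a finite net of vectors $\alpha$ proves (4) at $r+1$.

*The output.* The best estimate after $R$ rounds is $\mathbb E[f\mid H_R]$. Its error is $\mathbb E|f|_n^2-\mathbb E\langle f,f'\rangle_n$. Apply (5) at $r=R$ with $u=f$, and use the bounded moments. □

**Theorem 3.** *For every wide architecture, every $r$, and every $m_n\to\infty$ with $m_n=o(n)$,*
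$$\lim_{n\to\infty}e(r,m_n)=\varepsilon_r.$$
*Moreover, with $\mathbb S=\liminf_n\mathbb S[f]$,*
$$\mathbb D\le\mathbb S.$$
*In particular, a single $r$-stage Jacobi network has limiting relative squared error at most $2\mathbb S/(r+1)$.*

*Proof.* The limit follows from Propositions 3 and 4, and it shows that $\varepsilon_r$ is nonincreasing. In (1), first let $n\to\infty$ and apply Proposition 4 with $m_n=kq$. Then let $k\to\infty$, and finally $R\to\infty$. This gives $\mathbb D\le\mathbb S$. Hence $(r+1)\varepsilon_r\le\mathbb S$, and the last claim is Proposition 3 with $k=1$. □

The restriction $m_n=o(n)$ cannot be relaxed to $O(n)$, since $n$ products reveal a whole matrix.

## C. Depth Derivations

Sections C.1–C.4 use linear modules and an input with $|x_0|_n=1$. As in the calculations of Davis et al. (2021), normalization divides by a deterministic root mean square. Their additive architectures with constant coefficients then take the form
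$$\hat x_i=\sqrt{1-\rho_i}\,\hat x_{i-1}+\sqrt{\rho_i}\,W_i\hat x_{i-1},\qquad\hat x_0=x_0,\qquad f=\hat x_N.$$
The values of $\rho_i$ quoted below are theirs.

**Proposition 5 (Equality for linear modules).** *Let $B_i$ be independent Bernoulli variables with means $\rho_i$. Then*
$$\varepsilon_r=\Pr(B_1+\dots+B_N>r),\qquad\mathbb D=\mathbb S=\sum_i\rho_i.$$

*Proof.* Let $c_i(r)$ be the diagonal entry of $K(C_r)$ that corresponds to $\hat x_i$, and set $c_i(-1)=0$. For $r\ge0$, equation (2) gives $c_0(r)=1$ and
$$c_i(r)=(1-\rho_i)c_{i-1}(r)+\rho_ic_{i-1}(r-1).\tag{6}$$
This is the recursion for $\Pr(B_1+\dots+B_i\le r)$. Summing the tails gives $\mathbb D$.

For the sensitivity, expand $f$ according to the set $J$ of matrices used. The terms are orthogonal. Term $J$ has Hermite degree $|J|$ and mean squared norm $\Pr(\{i:B_i=1\}=J)$. Thus $\mathbb S=\sum_i\rho_i$ at every width. □

### C.1. Feedforward

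Here $\rho_i=1$, so $\varepsilon_r=1$ for $r<N$ and $\mathbb D=\mathbb S=N$. The leading constant in Theorem 1 is therefore optimal.

For the rate, take $f=\sqrt{1-a}\,x_0+\sqrt a\,W_{R+1}\cdots W_1x_0$ with $0<a\le1$. The same calculations give $\mathbb S=a(R+1)$ and $\varepsilon_R=a=\mathbb S/(R+1)$.

### C.2. Residual

**Pre-norm** Here $\rho_i=1/(i+1)$, so $\sum_iB_i$ has mean and variance $\ln N+O(1)$. By the central limit theorem, $\varepsilon_r\to1-\Phi(t)$ at $r=\lfloor\ln N+t\sqrt{\ln N}\rfloor$ as $N\to\infty$. For any fixed error in $(0,1)$, $(1+o(1))\ln N$ rounds are necessary and sufficient.

**Post-norm** Here $\rho_i=1/2$. The error falls from nearly one to nearly zero in a window of order $\sqrt N$ around $N/2$.

### C.3. Weighted Residual, RescaleNet and AdMin

The post-norm combination $\alpha x+\beta y$ has $\mathbb D=N\beta^2/(\alpha^2+\beta^2)$. If $\beta/\alpha=N^{-1/2}$, a union bound gives $\varepsilon_r\le1/(r+1)!$ for every $N$. RescaleNet has $\rho_i=1/i$ and AdMin has $\rho_i=1/(i+1)$, so both have the same threshold as pre-norm.

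### C.4. Catformer

With linear modules, $y_0=x_0$, $y_i=i^{-1/2}\sum_{j<i}W_{ij}y_j$, and the output is the concatenation of $y_0,\dots,y_N$. Let $c_i(r)$ be the average of the diagonal entries of $K(C_r)$ for $y_0,\dots,y_i$. By (2), the entry for $y_i$ is $c_{i-1}(r-1)$. Hence (6) holds with $\rho_i=1/(i+1)$.

The mean Hermite degree of $y_i$ is one more than that of $(y_0,\dots,y_{i-1})$, so appending $y_i$ raises the sensitivity by $1/(i+1)$. Thus $\mathbb D=\mathbb S=\sum_{i\le N}1/(i+1)$. The Catformer has exactly the error curve of the pre-norm network.

### C.5. Nonlinear Modules

We now allow any linear wiring of two-layer modules:
$$x_i=\sum_{0\le j<i}a_{ij}y_j,\qquad\sum_ja_{ij}^2=1,\qquad y_i=W_i^{\rm out}\sigma_i(W_i^{\rm in}x_i),\qquad f=x_{N+1}.\tag{7}$$
The matrices are independent, and the input $y_0$ has limiting row law $\mathcal N(0,1)$. Each $\sigma_i$ is nonconstant, Lipschitz and $C^1$ outside a finite set, with $\mathbb E\sigma_i(G)^2=1$ for standard normal $G$. Put
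$$\lambda_i=\mathbb E\sigma_i'(G)^2,\qquad p_i=\operatorname{Var}\sigma_i'(G)/\lambda_i.$$
The number $p_i$ measures nonlinearity. It is $0$ for affine functions and $1/2$ for ReLU.

**Theorem 4.** *If every $p_i\ge p>0$, then every wiring (7) satisfies*
$$\varepsilon_{2r}\le\frac{\mathbb S}{(1+r\sqrt{p/2})^2},\qquad\mathbb S\ge\frac p{32}\,\mathbb D^2.$$
*Conversely, fix a normalized, odd, nonlinear $\sigma\in C^2$ with bounded first and second derivatives, such as a multiple of $\tanh$. There are wirings of $N\to\infty$ such modules with $\mathbb D=\Theta(N)$ and $\mathbb S=O(N^2)$.*

*Proof.* We derive recursions for the sensitivity and the error, and compare them.

*Sensitivity.* Differentiate (7) in the direction of an independent copy $\widetilde W$ of the weights. With $z_i=W_i^{\rm in}x_i$,
$$\dot z_i=\widetilde W_i^{\rm in}x_i+W_i^{\rm in}\dot x_i,\qquad\dot y_i=\widetilde W_i^{\rm out}\sigma_i(z_i)+W_i^{\rm out}\big(\sigma_i'(z_i)\dot z_i\big).$$
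Lemma 3 applies to this enlarged computation. Discontinuities of $\sigma_i'$ do not affect the limits, because the limit law of $z_i$ has no atoms. The dotted variables are odd in $\widetilde W$, so $z_i$ and $\dot z_i$ are uncorrelated, and hence independent, in the Gaussian limit. The limiting second moments $s_i$ of $\dot x_i$ and $t_i$ of $\dot y_i$ therefore satisfy
$$t_0=0,\qquad s_i=\sum_ja_{ij}^2t_j,\qquad t_i=1+\lambda_i(1+s_i),\qquad\mathbb S=s_{N+1}.\tag{8}$$

*Error.* For standard normals with correlation $c$, the Hermite expansion gives
$$\kappa_i(c):=\mathbb E[\sigma_i(G)\sigma_i(G')]=\sum_\ell b_{i\ell}c^\ell.$$
The coefficients are nonnegative and sum to one, with $\sum_\ell\ell b_{i\ell}=\lambda_i$ and $b_{i1}=(\mathbb E\sigma_i'(G))^2$. Put $\chi_i(y)=1-\kappa_i(1-y)$.

Each matrix is used once, so $C_r$ is diagonal. For $i\ge1$, let $w_i(r)$ be one minus the entry of $C_{2r}$ for $y_i$, and set $w_0(r)=0$. Two steps of (2) give
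$$w_i(0)=1,\qquad d_i(r)=\sum_ja_{ij}^2w_j(r),\qquad w_i(r+1)=\chi_i(d_i(r)),\qquad\varepsilon_{2r}=d_{N+1}(r).\tag{9}$$

*Comparison.* For $y\in[0,1]$,
$$\kappa_i'(1-y)\le b_{i1}+(\lambda_i-b_{i1})(1-y)\le\lambda_i(1-py).$$
With $a=\sqrt{p/2}$, integration gives
$$\chi_i(y)\le\lambda_iy(1-a^2y)\le\frac{\lambda_iy}{1+a^2y}.$$
We claim that $w_i(r)\le\eta_rt_i$ for all $i$, where $\eta_r=(1+ar)^{-2}$. This holds at $r=0$. If it holds at $r$, then $d_i(r)\le\eta_rs_i$. For $i\ge1$, using $t_i\ge\lambda_i(1+s_i)$,
$$\frac{w_i(r+1)}{t_i}\le\frac{\eta_rs_i}{(s_i+1)(1+a^2\eta_rs_i)}\le\frac{\eta_r}{(1+a\sqrt{\eta_r})^2}=\eta_{r+1}.$$
The second inequality is Cauchy–Schwarz. This proves the claim, and hence $\varepsilon_{2r}\le\eta_r\mathbb S$. Since $a\le1$ and $\varepsilon_r$ is nonincreasing,
$$\mathbb D\le2\sum_{r\ge0}\min\Big\{1,\frac{\mathbb S}{a^2(r+1)^2}\Big\}\le2\int_0^\infty\min\Big\{1,\frac{\mathbb S}{a^2x^2}\Big\}dx=\frac{4\sqrt{\mathbb S}}a.$$
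Squaring gives $\mathbb S\ge p\mathbb D^2/32$.

*Construction.* For the given $\sigma$, we have $\kappa(0)=0$, $\lambda>1$ and $\beta:=\kappa''(1)=\mathbb E\sigma''(G)^2<\infty$. Concavity gives $\chi(y)\ge y$, and Taylor's theorem gives $\chi(y)\ge\lambda y-\beta y^2/2$. Consequently, with $c=\beta/(2\lambda)$,
$$\frac1{\chi(y)}\le\frac1{\lambda y}+c\qquad(0<y\le1).\tag{10}$$

Let $N=M+\lceil\log_\lambda M\rceil$, $x_1=y_0$, and
$$x_{i+1}=\begin{cases}\lambda^{-1/2}y_i+(1-1/\lambda)^{1/2}y_0,&1\le i\le M,\\y_i,&M<i\le N.\end{cases}$$
By (8), $s_{M+1}\le2M$. The remaining layers iterate $s\mapsto\lambda s+\lambda+1$, and $\lambda^{N-M}\le\lambda M$. Thus $\mathbb S=O(M^2)$.

Put $\delta_i=d_{i+1}(i-1)$, so that $\delta_1=1/\lambda$. For $i<M$, equation (9) gives $\delta_{i+1}=\chi(\delta_i)/\lambda$, and (10) yields $1/\delta_M\le\lambda(1+c)M$. For $i\ge M$, we have $\delta_{i+1}=\chi(\delta_i)$. Since $\lambda^{N-M}\ge M$, equation (10) yields
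$$\frac1{\delta_N}\le\lambda(1+c)+\frac{c\lambda}{\lambda-1}.$$
Hence $\varepsilon_{2(N-1)}=\delta_N$ is bounded away from zero, and $\mathbb D=\Omega(N)$. Also $\mathbb D\le2N$, because the forward pass takes $2N$ rounds. □

Within (7), an architecture can therefore have $\mathbb S=O(\mathbb D)$ only if some module has $p_i=O(1/\mathbb D)$. This explains why no rewiring can replace the nearly linear activations used in methods such as Deep Kernel Shaping (Martens et al., 2021), if sensitivity is to stay proportional to depth.

## D. Method Details

### D.1. Transformers as wide architectures

Fix the sequence length, the number of layers and the head dimension $h$, and let the model width be $hn$. Store each token as $h$ columns, so that each row holds one head. Split each weight matrix into $n\times n$ blocks. Sharing weights across tokens or layers simply repeats an index $j(t)$.

The attention logits of a head depend only on its row. Its output is a convex combination of values in that row, so it is continuous with linear growth. The same holds for ReLU, GELU, sigmoid gates, sums and concatenations. Layer normalization with a positive stabilizing constant depends continuously on the row law and also has linear growth. Definition 3 therefore applies.

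For a pre-norm Transformer, one stage of (3) forms prefix sums of the stored branch outputs, applies the parameter-free operations, and multiplies by all weight matrices in parallel.

### D.2. Scope

Like sensitivity itself, these results concern random initialization. They do not bound the depth that a network may acquire in training.

Theorems 1 and 2 count rounds of access to the true weights and place no limit on other computation. Theorem 1 is informative when the products are too few to reconstruct the matrices. The explicit shallow networks of Theorem 3 take the width to infinity with the rest of the architecture fixed.

There is no general reverse inequality. By (8), one module with a rapidly oscillating activation has arbitrarily large sensitivity, although its effective depth is at most two.
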